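# A SHARP THRESHOLD FOR THE CODERIVATIVE CRITERION OF STABILITY RELATIVE TO A LIPSCHITZ DOMAIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limiting coderivative relative to a set of Thinh, Qin and Yao is built from the proximal normals that point into the set, and it characterizes the Aubin property relative to convex sets. We ask whether it still does so relative to the epigraph in $\mathbb R^n$ of an $L$-Lipschitz function. For multifunctions with locally closed graphs between Euclidean spaces, the criterion holds on all such epigraphs if and only if $n\le2$ or $L\le1$. More generally, given a solid closed convex cone $K$, it holds on all closed sets $\mathscr C$ with $\mathscr C+K\subset\mathscr C$ if and only if the dual cone $K^*$ has dimension at most two or every nonzero vector of $K^*$ lies in a ball contained in $K$. In contrast, the criterion based on the contingent coderivative of Mordukhovich, Wu and Yang holds on every Lipschitz domain. The values of the multifunctions may also be restricted to a closed convex set.

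**Mathematics Subject Classification.** 49J53, 49J52, 90C31.

*Keywords and phrases:* Aubin property relative to a set, coderivative relative to a set, Lipschitz domain, proximal normal, radial cone, contingent cone.

## 1. Introduction

The Mordukhovich criterion [6], [12, Theorem 9.40] states that a closed-graph multifunction $F:\mathbb R^n\rightrightarrows\mathbb R^m$ has the Aubin property around $(\bar x,\bar y)$ exactly when $D^*F(\bar x,\bar y)(0)=\{0\}$. If the parameter is confined to a set $\mathscr C$ and $\bar x$ is a boundary point of $\mathscr C$, then the restricted graph inherits normals from $\mathscr C$ that say nothing about stability. A criterion relative to $\mathscr C$ has to discard them.

Several ways of doing so have been proposed. The authors of [5] projected the normals onto the tangent cone and obtained a criterion relative to closed convex sets, which was extended to smooth manifolds in [14]. In [7], see also [8], the $\varepsilon$-normals were intersected with the contingent cone, and a criterion was again proved for convex sets. In [10, 13], the proximal normals were intersected with the radial cone. We call the last two constructions the *contingent* and the *radial* coderivative. The radial coderivative is defined in [13] for nonconvex sets as well, and [13, Example 4.3] shows that it can then be smaller than the contingent one. However, the criterion
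$$D^*_{\mathscr C\times\mathscr D}F(\bar x,\bar y)(0)=\{0\}\tag{1.1}$$
of [13, Theorem 4.4] assumes that $\mathscr C$ and $\mathscr D$ are convex. For general closed sets, sufficient conditions are available in [1, 5].

Lipschitz domains, that is, the epi-Lipschitzian sets of [11], are the natural nonconvex sets on which to test (1.1), because their radial cones locally contain a fixed solid cone. They include the sets defined by smooth inequalities under the Mangasarian–Fromovitz condition and the closed upper images $\Theta+\mathbb R^n_+$ of vector optimization. Do the normals that point into a Lipschitz domain suffice to detect instability? To our knowledge, this has not been considered for either coderivative.

We answer this question for closed convex $\mathscr D$. Criterion (1.1) holds on all $L$-Lipschitz domains in $\mathbb R^n$ if and only if $n\le 2$ or $L\le1$. This follows from a complete description of the solid cones $K$ for which (1.1) holds on all closed sets with $\mathscr C+K\subset\mathscr C$. The description involves the curvature of $K$. It includes the Lorentz cone and excludes $\mathbb R^3_+$. We also prove that the contingent criterion holds on every Lipschitz domain. Thus the two criteria, which are equivalent on convex sets, differ on Lipschitz domains, and there the radial one depends on the scalar product.

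Section 2 reduces the problem to the parts of the graph that lie over the boundary of $\mathscr C$. Section 3 proves the radial criterion for the cones described above, and Section 4 constructs a counterexample for every other cone. Section 5 treats the contingent coderivative. Section 6 gives the consequences for metric regularity and for single-valued mappings, and Section 7 concludes.

## 2. Preliminaries and auxiliaries

All spaces are Euclidean. A *ball* is a closed ball $\mathbb B(x,r)$ with $r>0$ unless it is called open, and $\mathbb B:=\mathbb B(0,1)$. For $x\in\Omega$, the contingent cone is denoted by $T(x,\Omega)$. The radial cone, the proximal normal cone and the set of $\varepsilon$-normals are
$$\begin{aligned}
\mathscr R(x,\Omega)&:=\{v\mid x+tv\in\Omega\text{ for all small }t>0\},\\
N^p(x,\Omega)&:=\{p\mid \exists c>0:\ \langle p,u-x\rangle\le c\|u-x\|^2\text{ for all }u\in\Omega\text{ near }x\},\\
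\hat N_\varepsilon(x,\Omega)&:=\Big\{p\ \Big|\ \limsup_{u\xrightarrow{\Omega}x}\frac{\langle p,u-x\rangle}{\|u-x\|}\le\varepsilon\Big\}.
\end{aligned}$$
We write $\hat\partial f$ for the Fréchet subdifferential. If $\varphi$ is $C^2$ near $x$, Taylor's formula gives
$$x\text{ is a local minimizer of }\varphi\text{ on }\Omega\ \Longrightarrow\ -\nabla\varphi(x)\in N^p(x,\Omega).\tag{2.1}$$

For $F:\mathbb R^n\rightrightarrows\mathbb R^m$, $\mathscr C\subset\mathbb R^n$ and $\mathscr D\subset\mathbb R^m$, put $\mathscr X:=\mathscr C\times\mathscr D$ and $G:=\operatorname{gph}F\cap\mathscr X$. Our standing assumption is the following.

**(A)** $\mathscr C$ is closed, $\mathscr D$ is closed and convex, and $G$ is locally closed around $\bar z=(\bar x,\bar y)\in G$.

**Definition 2.1** ([13, Definitions 2.3 and 4.1], [7, Definition 2.4]). Set $N^p_{\mathscr X}(z,G):=N^p(z,G)\cap\mathscr R(z,\mathscr X)$ and
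$$\begin{aligned}
N_{\mathscr X}(\bar z,G)&:=\operatorname*{Lim\,sup}_{z\xrightarrow{G}\bar z}N^p_{\mathscr X}(z,G),\\
\tilde N_{\mathscr X}(\bar z,G)&:=\operatorname*{Lim\,sup}_{(x,y)\xrightarrow{G}\bar z,\ \varepsilon\to0^+}\hat N_\varepsilon((x,y),G)\cap\big(T(x,\mathscr C)\times T(y,\mathscr D)\big).
\end{aligned}$$
The *radial coderivative* of $F$ at $\bar z$ and its norm are
$$D^*_{\mathscr X}F(\bar z)(y^*):=\{x^*\mid(x^*,-y^*)\in N_{\mathscr X}(\bar z,G)\},\qquad \|D^*_{\mathscr X}F(\bar z)\|:=\sup\{\|x^*\|\mid x^*\in D^*_{\mathscr X}F(\bar z)(\mathbb B)\}.$$
The *contingent coderivative* $\tilde D^*_{\mathscr X}F(\bar z)$ and its norm are defined in the same way from $\tilde N_{\mathscr X}(\bar z,G)$.

**Remark 2.2.** (i) Both limiting sets are closed cones, and $N_{\mathscr X}(\bar z,G)\subset\tilde N_{\mathscr X}(\bar z,G)$. By a diagonal argument, both are outer semicontinuous along $G$. Hence (1.1) is equivalent to $\|D^*_{\mathscr X}F(\bar z)\|<\infty$, and it persists at all points of $G$ near $\bar z$. The same is true for $\tilde D^*_{\mathscr X}F$.

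(ii) We have $\mathscr R((x,y),\mathscr X)=\mathscr R(x,\mathscr C)\times\mathscr R(y,\mathscr D)$ and, by convexity, $\mathscr D-y\subset\mathscr R(y,\mathscr D)$.

**Definition 2.3** ([13, Definition 3.1]). $F$ has the *Aubin property relative to* $\mathscr X$ around $\bar z$ if there are $\kappa>0$ and neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that
$$F(u)\cap\mathscr D\cap V\subset (F(x)\cap\mathscr D)+\kappa\|u-x\|\mathbb B\quad\text{for all }x,u\in\mathscr C\cap U.$$
The infimum of these $\kappa$ is denoted by $\operatorname{lip}_{\mathscr X}F(\bar z)$.

Throughout, $K\subset\mathbb R^n$ is a closed convex cone that is *solid*, meaning that it has nonempty interior. Its dual cone $K^*:=\{w\mid\langle w,v\rangle\ge0\ \forall v\in K\}$ is then pointed. Let $\ell(K)<\infty$ be the least constant such that every $d\in\mathbb R^n$ can be written as
$$d=v_1-v_2\quad\text{with }v_1,v_2\in K\text{ and }\|v_1\|+\|v_2\|\le\ell(K)\|d\|.$$
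For $L>0$, put $K_L:=\{(v',v_n)\in\mathbb R^{n-1}\times\mathbb R\mid v_n\ge L\|v'\|\}$.

**Definition 2.4.** $\mathscr C$ is a *$K$-set around* $\bar x$ if it coincides near $\bar x$ with a closed set $\mathscr C'$ such that $\mathscr C'+K\subset\mathscr C'$. It is an *$L$-Lipschitz domain around* $\bar x$ if it is a $K_L$-set around $\bar x$ in suitable orthonormal coordinates.

**Remark 2.5.** (i) All our notions are local, so in proofs we may assume $\mathscr C+K\subset\mathscr C$. Then $K\subset\mathscr R(x,\mathscr C)$ for every $x\in\mathscr C$, the interior of $\mathscr C$ is dense in $\mathscr C$, and $\operatorname{int}\mathscr C+K\subset\operatorname{int}\mathscr C$.

(ii) Apart from $\emptyset$ and $\mathbb R^n$, the closed sets with $\mathscr C+K_L\subset\mathscr C$ are exactly the epigraphs of $L$-Lipschitz functions on $\mathbb R^{n-1}$.

(iii) One has $\ell(K_L)\le\sqrt{1+L^2}$. Indeed, if $\pm d\notin K_L$ and $\theta:=d'/\|d'\|$, then $d=\alpha(\theta,L)-\beta(-\theta,L)$ with $\alpha,\beta\ge0$ and $\alpha+\beta=\|d'\|$.

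Necessity of both criteria requires no geometric assumption on $\mathscr C$. This is essentially [7, Lemma 3.2], and we recall the short argument.

**Proposition 2.6.** *If $F$ has the Aubin property relative to $\mathscr X$ around $\bar z$, then*
$$\|D^*_{\mathscr X}F(\bar z)\|\le\|\tilde D^*_{\mathscr X}F(\bar z)\|\le\operatorname{lip}_{\mathscr X}F(\bar z).$$

*Proof.* Let $\kappa$ be as in Definition 2.3, let $(x,y)\in G$ be near $\bar z$, and let $(x^*,y^*)\in\hat N_\varepsilon((x,y),G)$ with $x^*\in T(x,\mathscr C)$. Take $t_k\to0^+$ and $u_k\to x^*$ with $x+t_ku_k\in\mathscr C$. There are $y_k$ such that $(x+t_ku_k,y_k)\in G$ and $\|y_k-y\|\le\kappa t_k\|u_k\|$. Testing the $\varepsilon$-normal on these points gives
$$\|x^*\|^2-\kappa\|x^*\|\|y^*\|\le\varepsilon(1+\kappa)\|x^*\|.$$
Thus $\|x^*\|\le\kappa\|y^*\|+\varepsilon(1+\kappa)$, and we pass to the limit. □

**Definition 2.7.** A point $z\in G$ is *stranded* if some neighborhood of $z$ in $G$ is contained in $\operatorname{bd}\mathscr C\times\mathbb R^m$.

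The next proposition shows that stranded points are the only obstacle to sufficiency. Its first step is a smoothed form of the penalization used in the proof of [13, Theorem 4.4].

**Proposition 2.8.** *Assume* (A), *and let $\mathscr C$ be a $K$-set around $\bar x$. If $D^*_{\mathscr X}F(\bar z)(0)=\{0\}$ and some neighborhood of $\bar z$ contains no stranded point, then $F$ has the Aubin property relative to $\mathscr X$ around $\bar z$, and*
$$\operatorname{lip}_{\mathscr X}F(\bar z)\le\ell(K)\|D^*_{\mathscr X}F(\bar z)\|.$$

*Proof.* Fix $\kappa>\|D^*_{\mathscr X}F(\bar z)\|$. Choose an open neighborhood $W$ of $\bar z$, in which $G$ is closed and has no stranded point, such that
$$N^p_{\mathscr X}(z,G)\cap\{(x^*,y^*)\mid\|x^*\|=\kappa,\ \|y^*\|\le1\}=\emptyset\quad\text{for all }z\in G\cap W.\tag{2.2}$$

*Step 1.* Let $(a,y)\in G\cap W$ with $a\in\operatorname{int}\mathscr C$. We show that, for all $b$ near $a$,
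$$\text{there is }y'\text{ with }(b,y')\in G\text{ and }\|y'-y\|\le\kappa\|b-a\|.\tag{2.3}$$
Take a ball $Q\subset W\cap(\operatorname{int}\mathscr C\times\mathbb R^m)$ centered at $(a,y)$. Let $(x_\varepsilon,y_\varepsilon)$ minimize
$$(x,y')\mapsto\kappa\|x-b\|+\sqrt{\varepsilon^2+\|y'-y\|^2}$$
on $G\cap Q$. The minimum is at most $\kappa\|b-a\|+\varepsilon$, so the minimizer is interior to $Q$ when $\|b-a\|$ and $\varepsilon>0$ are small. If $x_\varepsilon\ne b$, then (2.1) and Remark 2.2 (ii) contradict (2.2). Hence $x_\varepsilon=b$ and $\|y_\varepsilon-y\|\le\kappa\|b-a\|+\varepsilon$. Letting $\varepsilon\to0^+$ gives (2.3).

*Step 2.* Assertion (2.3) holds whenever $(a,y)\in G$, $[a,b]\subset\operatorname{int}\mathscr C$ and $[a,b]\times(y+\kappa\|b-a\|\mathbb B)\subset W$. Indeed, by compactness there is a largest $t\in[0,1]$ for which (2.3) holds with $a+t(b-a)$ in place of $b$, and Step 1 excludes $t<1$.

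*Step 3.* Let $(a,y)\in G$ be near $\bar z$, and let $b\in\mathscr C$ be near $\bar x$. Since $(a,y)$ is not stranded, there are $(a_k,y_k)\to(a,y)$ in $G$ with $a_k\in\operatorname{int}\mathscr C$. Take also $b_k\to b$ with $b_k\in\operatorname{int}\mathscr C$, and write $b_k-a_k=v_1-v_2$ as in the definition of $\ell(K)$. The segments $[a_k,a_k+v_1]$ and $[b_k+v_2,b_k]$ form a path in $\operatorname{int}\mathscr C$. Two applications of Step 2 give $(b_k,y_k')\in G$ with $\|y'_k-y_k\|\le\kappa\ell(K)\|b_k-a_k\|$. Passing to the limit proves the Aubin property with modulus $\kappa\ell(K)$. □

## 3. Radial coderivative and the Aubin property relative to $K$-sets

We first single out the cones for which the radial criterion will be proved.

**Definition 3.1.** $K$ satisfies the *ball condition* if every nonzero $w\in K^*$ belongs to a ball contained in $K$. It is *admissible* if it satisfies the ball condition or $\dim K^*\le2$.

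The ball condition implies $K^*\subset K$, and it holds whenever $K^*\setminus\{0\}\subset\operatorname{int}K$.

**Theorem 3.2.** *Assume* (A), *and let $\mathscr C$ be a $K$-set around $\bar x$ with $K$ admissible. Then the following statements are equivalent:*

(i) *$F$ has the Aubin property relative to $\mathscr X$ around $\bar z$;*

(ii) $D^*_{\mathscr X}F(\bar z)(0)=\{0\}$.

*In this case,*
$$\|D^*_{\mathscr X}F(\bar z)\|\le\operatorname{lip}_{\mathscr X}F(\bar z)\le\ell(K)\|D^*_{\mathscr X}F(\bar z)\|.\tag{3.1}$$

The proof rests on two lemmas. Case 2 of the first one is in the spirit of the multidirectional mean value inequality [2].

**Lemma 3.3.** *Assume* (A), *and let $\mathscr C$ be a $K$-set around $\bar x$, where $K$ satisfies the ball condition. If $\bar z$ is stranded, then $D^*_{\mathscr X}F(\bar z)(0)\ne\{0\}$.*

*Proof.* Since $\bar x\in\operatorname{bd}\mathscr C$, we have $K\ne\mathbb R^n$, so $K^*\neq\{0\}$. We consider two cases.

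*Case 1.* There are $z_k=(x_k,y_k)\to\bar z$ in $G$ with $x_k-\bar x\in K^*\setminus\{0\}$. Then $x_k$ belongs to a ball contained in $\bar x+K\subset\mathscr C$, with center $c_k$, say. The interior of this ball misses $\operatorname{bd}\mathscr C$, and $z_k$ is stranded for large $k$. Hence $c_k\ne x_k$, and $z_k$ is a local minimizer of $\|x-c_k\|^2$ on $G$. As $[x_k,c_k]\subset\mathscr C$, we obtain $(c_k-x_k,0)\in N^p_{\mathscr X}(z_k,G)$. It remains to normalize and pass to the limit.

*Case 2.* There is a compact neighborhood $Q$ of $\bar z$ in $G$ such that $x-\bar x\notin K^*\setminus\{0\}$ for all $(x,y)\in Q$. Fix $w\in K^*\setminus\{0\}$, and put $P_\delta:=\bar x+\delta w+K^*$ for $\delta>0$. Let $z_\delta=(x_\delta,y_\delta)$ minimize $d(x,P_\delta)+\|y-\bar y\|^2$ on $Q$. The minimum is at most $\delta\|w\|$. Therefore every cluster point $(x,y)$ of $z_\delta$ as $\delta\to0^+$ satisfies $x-\bar x\in K^*$ and $y=\bar y$, and so $z_\delta\to\bar z$.

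Let $c_\delta$ be the projection of $x_\delta$ onto $P_\delta$. Since $K^*$ is pointed, $P_\delta\subset\bar x+(K^*\setminus\{0\})$, and thus $c_\delta\ne x_\delta$. Since $c_\delta+K^*\subset P_\delta$, we have $c_\delta-x_\delta\in K^{**}=K$. The point $z_\delta$ also minimizes on $Q$ the majorant $\|x-c_\delta\|+\|y-\bar y\|^2$, which is smooth near $z_\delta$. By (2.1),
$$\Big(\frac{c_\delta-x_\delta}{\|c_\delta-x_\delta\|},\,2(\bar y-y_\delta)\Big)\in N^p_{\mathscr X}(z_\delta,G)$$
for small $\delta$. Letting $\delta\to0^+$ gives a unit vector in $D^*_{\mathscr X}F(\bar z)(0)$. □

**Lemma 3.4.** *Assume* (A), *and let $\mathscr C$ be a $K$-set around $\bar x$, where $\dim K^*\le2$. If $\bar z$ is stranded, then $D^*_{\mathscr X}F(\bar z)(0)\ne\{0\}$.*

*Proof.* If $\dim K^*\le1$, then $K$ is a half-space or $\mathbb R^n$, and Lemma 3.3 applies. Otherwise $K$ is the product of a solid planar cone and $(K^*)^\perp$. In suitable orthonormal coordinates we may thus assume that
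$$\mathscr C=\{(s,t,\zeta)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}\mid t\ge g(s)\},$$
where $g$ is $L$-Lipschitz for some $L>0$. Write $\eta:=(\zeta,y)$ and $\bar z=(\bar s,g(\bar s),\bar\eta)$.

Suppose that $D^*_{\mathscr X}F(\bar z)(0)=\{0\}$. Then there are $r>0$ and an open neighborhood $W$ of $\bar z$, in which $G$ is closed, such that every $z\in G\cap W$ has the following properties: it is stranded, $D^*_{\mathscr X}F(z)(0)=\{0\}$, and $N^p_{\mathscr X}(z,G)$ contains no vector $(0,1,\eta^*)$ with $\|\eta^*\|\le2r$. Decreasing $r$, we may assume that $(s,g(s),\eta)\in W$ whenever $|s-\bar s|\le r$ and $\|\eta-\bar\eta\|\le r$. The function
$$\varphi(s):=\min\{\|\eta-\bar\eta\|^2\mid(s,g(s),\eta)\in G,\ \|\eta-\bar\eta\|\le r\},\qquad|s-\bar s|\le r,$$
with $\min\emptyset:=\infty$, is lower semicontinuous and vanishes at $\bar s$. For every $\lambda\in(0,1]$,
$$\lambda\varphi-g\text{ has no local minimizer }s\text{ with }|s-\bar s|<r\text{ and }\varphi(s)<r^2.\tag{3.2}$$
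Otherwise a point $z=(s,g(s),\eta)$ attaining $\varphi(s)$, being stranded, would be a local minimizer of $\lambda\|\eta-\bar\eta\|^2-t$ on $G$. This would give $(0,1,2\lambda(\bar\eta-\eta))\in N^p_{\mathscr X}(z,G)$, which is excluded.

Choose $\rho\in(0,r)$ with $L\rho<r^2$. On $[\bar s-\rho,\bar s+\rho]$, the inequality $\varphi(s)-g(s)\le-g(\bar s)$ implies $\varphi(s)<r^2$, and it holds at $\bar s$. If it failed at points on both sides of $\bar s$, a minimizer of $\varphi-g$ between them would contradict (3.2). Hence $\varphi<r^2$ on a nonempty open interval $I\subset(\bar s-r,\bar s+r)$.

Suppose that $s_1<s_2<s_3$ in $I$ satisfy $g(s_2)>\max\{g(s_1),g(s_3)\}$. For small $\lambda$, the minimum of $\lambda\varphi-g$ on $[s_1,s_3]$ is then attained in the interior, which again contradicts (3.2). So $g$ is quasiconvex on $I$, and therefore monotone on a nonempty open subinterval $I'$. By symmetry, we may assume that it is nonincreasing there.

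Take a point $z=(x,y)\in G\cap W$ whose first coordinate lies in $I'$. Around $x$, the set $\mathscr C$ is a $K'$-set for
$$K':=\big(\mathbb R_+(1,0)+\mathbb R_+(-1,L)\big)\times\mathbb R^{n-2}.$$
The dual of $K'$ is generated by $(0,1,0)$ and $(L,1,0)$, which are interior points of $K'$. Thus $K'$ satisfies the ball condition, and Lemma 3.3 at $z$ contradicts the choice of $W$. □

*Proof of Theorem 3.2.* Proposition 2.6 gives (i) ⇒ (ii) and the first inequality in (3.1). If (ii) holds, then it holds at all nearby points of $G$ by Remark 2.2 (i). None of these points is stranded, by Lemmas 3.3 and 3.4. Proposition 2.8 completes the proof. □

For convex sets, the exact modulus equals the coderivative norm [13]. On $L$-Lipschitz domains, the factor $\sqrt{1+L^2}$ given by (3.1) cannot be lowered.

**Example 3.5.** Let $\mathscr C:=\{x\in\mathbb R^2\mid x_2\ge-L|x_1|\}$ and $\mathscr D:=\mathbb R$. On $\mathscr C$, define $F(x):=x_1$ if $x_2\ge0$ and $F(x):=\operatorname{sign}(x_1)\|x\|$ if $x_2<0$. This function is $1$-Lipschitz on every segment contained in $\mathscr C$. The argument of Proposition 2.6, applied to radial directions, gives $\|D^*_{\mathscr X}F(0,0)\|\le1$. On the other hand, the points $(\pm t,-Lt)$ with $t>0$ show that $\operatorname{lip}_{\mathscr X}F(0,0)\ge\sqrt{1+L^2}$.

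## 4. Sets without relative normals and sharpness of the radial criterion

We now show that Theorem 3.2 fails for every cone that it does not cover.

**Theorem 4.1.** *If $K$ is not admissible, then there is a compact set $\Omega\ni0$ such that the closed set $\mathscr C:=\Omega+K$ has the following properties:*

(i) *$N^p(x,\Omega)\cap\mathscr R(x,\mathscr C)=\{0\}$ for all $x\in\Omega$ near $0$;*

(ii) *$0$ belongs to the closure of $\mathscr C\setminus\Omega$.*

*Consequently, the multifunction $F:\mathbb R^n\rightrightarrows\mathbb R$ with the closed graph $(\Omega\times\{0\})\cup(\mathscr C\times\{1\})$ satisfies*
$$D^*_{\mathscr C\times\mathbb R}F(0,0)(y^*)=\{0\}\quad\text{for all }y^*\in\mathbb R,$$
*but does not have the Aubin property relative to $\mathscr C\times\mathbb R$ around $(0,0)$.*

By assumption, $\dim K^*\ge3$ and some unit vector $w\in K^*$ belongs to no ball contained in $K$. Put $H:=w^\perp$ and
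$$O:=\{d\in H\mid kd+tw\notin K\text{ for all }k\in\mathbb Z\setminus\{0\}\text{ and }|t|\le1\}.$$

**Lemma 4.2.** *For every nonzero $p\in H$, one has $\sup_{d\in O}|\langle p,d\rangle|/\|d\|^2=\infty$.*

*Proof.* *Case 1: $w\notin K$.* The function $\langle w,\cdot\rangle$ takes both signs on $K^*$, so $H$ meets the relative interior of $K^*$ and $\dim(K^*\cap H)\ge2$. Take linearly independent $\nu_1,\nu_2\in K^*\cap H$. The set $O$ contains $\{d\in H\mid\langle\nu_1,d\rangle\langle\nu_2,d\rangle<0\}$, which is nonempty, open in $H$ and invariant under positive scaling. Choose $d$ in this set with $\langle p,d\rangle\ne0$, and scale it to zero.

*Case 2: $w\in K$.* Then $w\in\operatorname{bd}K$, so there is a unit vector $\nu\in K^*\cap H$. Consider the closed convex set $S:=\{d\in H\mid w+d\in K\}$. We have
$$\{d\in H\setminus S\mid\langle\nu,d\rangle>0\}\subset O.\tag{4.1}$$
Indeed, for such $d$ and $k<0$ we have $\langle\nu,kd+tw\rangle<0$. For $k\ge1$, adding $(k-t)w$ to a vector $kd+tw\in K$ would give $d\in S$.

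Suppose that the assertion fails for some $p$. After rescaling $p$, we have $2|\langle p,d\rangle|\le\|d\|^2$ on $O$. This means that $O$ misses the open balls of $H$ with centers $\pm p$ and radius $\|p\|$. By (4.1), the parts of these balls on which $\langle\nu,\cdot\rangle>0$ lie in $S$. We claim that
$$H\cap\mathbb B(\rho\nu,\rho)\subset S\quad\text{for some }\rho\in(0,1].\tag{4.2}$$

This is clear if $p$ is parallel to $\nu$. Otherwise, let $p'\ne0$ be the projection of $p$ onto $H':=H\cap\nu^\perp$. Being closed, $S$ contains the balls of $H'$ with centers $\pm p'$ and radius $\|p'\|$. Being convex, it then contains a neighborhood of $0$ in $H'$. It also contains a point with $\langle\nu,\cdot\rangle>0$. So it contains all small $d\in H$ with $\langle\nu,d\rangle\ge0$, and (4.2) follows.

By (4.2), $K$ contains every $d+tw$ with $d\in H$, $t>0$ and $\|d\|^2\le2t\rho\langle\nu,d\rangle$. The points $d+tw$ of $\mathbb B(w+\frac\rho2\nu,\frac\rho2)$ satisfy $t\ge\frac12$ and $\|d\|^2\le\rho\langle\nu,d\rangle$. Hence this ball lies in $K$ and contains $w$, a contradiction. □

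The set $\Omega$ will be a union of segments parallel to $w$, reminiscent of the Lelek fan [3]. Each of its nonzero proximal normals near $0$ will make an obtuse angle with $w$, and gaps between the scales of the construction will prevent these normals from being radial.

*Proof of Theorem 4.1.* *Step 1: a supply of vectors.* We find $n-1$ sequences $(d^i_k,\eta^i_k)_{k\in\mathbb N}$ in $O\times(0,\infty)$ with $\eta^i_k\to0$ and $\|d^i_k\|/\eta^i_k\to0$ such that
$$\text{for each }p\in H\setminus\{0\}\text{ there is }i\text{ with }|\langle p,d_k^i\rangle|/(\eta_k^i)^2\to\infty.\tag{4.3}$$
Start with $H_0:=H$. Given $H_{i-1}\neq\{0\}$, let $\pi_i$ be the orthogonal projection onto it. Lemma 4.2 provides $d_k^i\in O$ with $M_k:=\|\pi_id_k^i\|/\|d_k^i\|^2\to\infty$. We may assume that $\pi_id^i_k/\|\pi_id^i_k\|$ converges to some $u_i$. Put
$$\eta_k^i:=M_k^{1/4}\|d_k^i\|,\qquad H_i:=H_{i-1}\cap u_i^\perp.$$
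Since $\|d^i_k\|\le1/M_k$, we have $\eta^i_k\le M_k^{-3/4}$. Moreover, $\|d_k^i\|/\eta_k^i=M_k^{-1/4}$ and $\|\pi_id_k^i\|/(\eta^i_k)^2=M_k^{1/2}$. Thus the $i$-th sequence satisfies (4.3) for every $p\in H_{i-1}\setminus H_i$. The process ends with $H_{n-1}=\{0\}$.

*Step 2: the set.* Put $\rho_0:=1$. For $j=1,2,\dots$, let $i\equiv j\pmod{n-1}$, and take a term $(d_j,\eta_j)$ of the $i$-th sequence, of index at least $j$, such that
$$\|d_j\|/\eta_j\le\rho_{j-1}^2/4.\tag{4.4}$$
Since $d_j\in O$, compactness allows us to choose next $\rho_j\in(0,\rho_{j-1}/2]$ such that
$$d(kd_j+tw,K)\ge3\rho_j\quad\text{for all integers }0<|k|\le2/\eta_j\text{ and all }|t|\le1.\tag{4.5}$$
By (4.4),
$$2\sum_{l>j}\|d_l\|/\eta_l\le\rho_j^2.\tag{4.6}$$
Define
$$\Omega:=\Big\{tw+\sum_{j\ge1}k_jd_j\ \Big|\ 0\le t\le1,\ k_j\in\mathbb Z,\ |k_j|\eta_j\le t\text{ for all }j\Big\}.$$
The series converges uniformly on a compact set of parameters, so $\Omega$ is compact. It contains $0$. A point of $\Omega$ stays in $\Omega$ when its coordinate $t=\langle w,x\rangle$ is raised to any value not exceeding $1$.

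Let $\pi$ be the orthogonal projection onto $H$. For $x,x'\in\Omega$ and $j\ge1$,
$$d(x-x',K)\le\rho_j\ \Longrightarrow\ \|\pi(x-x')\|\le\rho_j^2.\tag{4.7}$$
To see this, fix representations of $x$ and $x'$. If their integer coefficients first differ at an index $l\le j$, then (4.5) and (4.6) give $d(x-x',K)\ge3\rho_l-\rho_l^2>\rho_j$. So the first $j$ coefficients agree, and (4.6) applies.

Taking $x'=0$ in (4.7) yields $\Omega\cap K\subset\mathbb Rw$. Hence $K\setminus\mathbb Rw\subset\mathscr C\setminus\Omega$, which proves (ii) because $K$ is solid.

*Step 3: the normals.* Let $x\in\Omega$ with $t:=\langle w,x\rangle<1$, and let $p\in N^p(x,\Omega)$ be a unit vector, so that
$$\langle p,u-x\rangle\le c\|u-x\|^2\quad\text{for all }u\in\Omega\text{ near }x.\tag{4.8}$$
For large $j$, the points $x+\eta_jw$ and $x+\eta_jw\pm d_j$ belong to $\Omega$, and they converge to $x$. The former give $\langle p,w\rangle\le0$. If $\langle p,w\rangle=0$, the latter give
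$$|\langle p,d_j\rangle|\le c(\eta_j^2+\|d_j\|^2)\le2c\eta_j^2$$
for all large $j$, contradicting (4.3). Thus $\alpha:=-\langle p,w\rangle>0$.

*Step 4: the normals are not radial.* Suppose that $p\in\mathscr R(x,\mathscr C)$. For large $j$, we can then write $x+\rho_jp=x_j+v_j$ with $x_j\in\Omega$ and $v_j\in K$. By (4.7), $\|\pi(x-x_j)\|\le\rho_j^2$. Since $w\in K^*$, we also have $\langle w,x_j\rangle\le t-\alpha\rho_j$. Raising this coordinate of $x_j$ to $t-\alpha\rho_j$ gives $x'_j\in\Omega$ with
$$\|x_j'-x+\alpha\rho_jw\|\le\rho_j^2.$$
Hence $\langle p,x'_j-x\rangle\ge\alpha^2\rho_j-\rho_j^2$, while $\|x_j'-x\|^2\le4\rho_j^2$. This contradicts (4.8) and proves (i).

Finally, $\operatorname{gph}F$ coincides with $\Omega\times\{0\}$ near $(0,0)$, so (i) gives $N_{\mathscr C\times\mathbb R}((0,0),\operatorname{gph}F)=\{0\}\times\mathbb R$. By (ii), there are points $x\in\mathscr C$ arbitrarily close to $0$ with $F(x)=\{1\}$, and the Aubin property fails. □

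We say that *the radial criterion holds on* $\mathscr C$ if statements (i) and (ii) of Theorem 3.2 are equivalent for all $m$, $F$, $\mathscr D$ and $\bar z$ satisfying (A).

**Corollary 4.3.** (i) *The radial criterion holds on every closed set $\mathscr C$ with $\mathscr C+K\subset\mathscr C$ if and only if $K$ is admissible.*

(ii) *It holds on the epigraph of every $L$-Lipschitz function $g:\mathbb R^{n-1}\to\mathbb R$ if and only if $n\le2$ or $L\le1$.*

*Proof.* Assertion (i) combines Theorems 3.2 and 4.1. For (ii), observe that $K_L^*=K_{1/L}$ has dimension $n$. If $L<1$, its nonzero vectors are interior to $K_L$. If $L=1$, it equals $K_L$, whose boundary is smooth away from $0$, so the ball condition holds. If $L>1$, then $K_L^*\not\subset K_L$, and the ball condition fails. □

**Example 4.4.** Self-duality does not decide admissibility. The Lorentz cone $K_1$ is admissible in every dimension. The cone $\mathbb R^n_+$ with $n\ge3$ is not, because a coordinate vector lies in no ball contained in it. Nor is the cone of positive semidefinite matrices of order at least three, because it has more than one supporting hyperplane at a matrix of rank one.

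**Example 4.5.** Curvature matters as well. For $\alpha>1$, let
$$K:=\{v\in\mathbb R^3\mid v_3\ge0,\ sv_1+v_2+|s|^\alpha v_3\ge0\text{ for all }|s|\le1/2\}.$$
The cone $K^*$ is generated by $e_3$ and the vectors $(s,1,|s|^\alpha)$ with $|s|\le1/2$. Any two generators have positive scalar product, except for the orthogonal pair $e_2,e_3$. So the ball condition needs to be checked only at these two vectors. Near $e_2$, the cone $K$ is a half-space. Near $e_3$, it is described by
$$v_2\ge c\,v_3^{1-\beta}|v_1|^\beta,\qquad\beta:=\alpha/(\alpha-1),$$
with some $c>0$. This boundary is $C^1$ for every $\alpha>1$, but $K$ is admissible exactly when $\alpha\le2$.

**Remark 4.6.** The concluding section of [13] points out that the stability properties do not depend on the norm. Relative to a Lipschitz domain, condition (1.1) does depend on it. The epigraph of an $L$-Lipschitz function is a $1$-Lipschitz domain for the scalar product $L^2\langle x',u'\rangle+x_nu_n$, so the radial criterion holds on it for this scalar product. Hence the multifunction of Theorem 4.1, with $K=K_L$, $L>1$ and $n\ge3$, satisfies (1.1) for the standard scalar product and violates it for the new one.

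## 5. Contingent coderivative and the Aubin property relative to Lipschitz domains

The contingent criterion has no threshold. The reason is the following density result, which provides approximate subgradients that are tangent to the domain. Its proof borrows from [4, 9] the idea of almost optimizing a derivative while controlling the error of the linear approximation.

**Lemma 5.1.** *Let $f:W\to\mathbb R\cup\{\infty\}$ be lower semicontinuous on an open set $W\subset\mathbb R^l$, and let*
$$\sigma:=\inf\{\|\xi\|\mid u\in W,\ \xi\in\hat\partial f(u)\}<\infty.$$
*For every $\varepsilon\in(0,1)$, there are $\bar u\in\operatorname{dom}f$ and $v\in T(\bar u,\operatorname{dom}f)$ such that $\|v\|\le\sigma+\varepsilon$ and*
$$f(q)\ge f(\bar u)+\langle v,q-\bar u\rangle-\varepsilon\|q-\bar u\|\quad\text{for all }q\text{ near }\bar u.\tag{5.1}$$

*Proof.* If $\sigma=0$, take $v=0$ at a point having a Fréchet subgradient of norm less than $\varepsilon$. Assume that $\sigma>0$, and put
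$$a:=24(\sigma+1)/\varepsilon,\qquad\gamma:=1/(48a).$$
Choose $u_0$ and $\xi_0\in\hat\partial f(u_0)$ with $\|\xi_0\|<\sigma+\gamma\varepsilon/4$, and let $U_0\subset W$ be an open ball around $u_0$. By a *pair* we mean $(u,\xi)$ with $u\in U_0$ and $\xi\in\hat\partial f(u)$. For a pair, let $\omega(u,\xi)\in[0,\infty]$ be the infimum of all $\omega\ge0$ such that
$$f(q)\ge f(u)+\langle\xi,q-u\rangle-\omega\|q-u\|\quad\text{for all }q\in U_0.$$
We take $U_0$ so small that $\omega(u_0,\xi_0)\le\varepsilon/4$. Set
$$J(u,\xi):=\|\xi\|+\gamma\,\omega(u,\xi),$$
and call a pair *good* if $J(u,\xi)<\sigma+\gamma\varepsilon/2$. The pair $(u_0,\xi_0)$ is good, and every good pair satisfies
$$\sigma\le\|\xi\|<\sigma+\varepsilon/2,\qquad\omega(u,\xi)<\varepsilon/2.\tag{5.2}$$

**Claim.** *Let an open set $U\subset U_0$ contain the first component of a good pair. Then there are a good pair $(u',\xi')$ with $u'\in U$, a point $u\in\operatorname{dom}f$ and a number $t>0$, which can be taken arbitrarily small, such that*
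$$\Big\|\frac{u-u'}t-\xi'\Big\|\le\frac\varepsilon2.\tag{5.3}$$

Let $\mu$ be the infimum of $J$ over the pairs with first component in $U$. Choose $\tau>0$ such that
$$\mu+2a\tau<\sigma+\gamma\varepsilon/2,\qquad12a^2\tau\le\sigma,\qquad a\tau\le\varepsilon/4.$$
Take a pair $(u,\xi)$ with $u\in U$ and $J(u,\xi)<\mu+\tau/12$. It is good. Put $h(q):=f(q)-f(u)-\langle\xi,q-u\rangle$, and choose a ball $\mathbb B(u,r)\subset U$ on which $h(q)\ge-\frac\tau4\|q-u\|$.

Let $e:=-\xi/\|\xi\|$. Write $\zeta=\zeta_1e+\zeta_\perp$ with $\zeta_\perp\perp e$, and define the smooth function
$$\psi(\zeta):=\big(1+(\zeta_1-1)^2+a^2\|\zeta_\perp\|^2\big)^{1/2}.$$
It satisfies $\|\nabla\psi\|\le a$ and $\|\zeta\|\le1+\psi(\zeta)$. For $0<\delta<r/4$, let $u'=u+\delta\zeta$ minimize $h(q)+\tau\delta\psi((q-u)/\delta)$ on $\mathbb B(u,r)$. Comparison with $q=u$ gives $h(u')+\tau\delta\psi(\zeta)\le\sqrt2\tau\delta$, and hence $\psi(\zeta)\le\sqrt2+\|\zeta\|/4$. Consequently,
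$$\psi(\zeta)\le3,\qquad\|\zeta\|\le4,\qquad\|\zeta_\perp\|\le3/a,\qquad h(u')\le\tau\delta.\tag{5.4}$$
In particular, $u'$ is interior to $\mathbb B(u,r)$, so $\xi':=\xi-\tau\nabla\psi(\zeta)\in\hat\partial f(u')$ and $\|\xi'-\xi\|\le a\tau$.

We next estimate $\omega(u',\xi')$. For $q\in\mathbb B(u,r)$, minimality gives $h(q)-h(u')\ge-a\tau\|q-u'\|$. For $q\in U_0\setminus\mathbb B(u,r)$, we have $\|q-u'\|\ge r-4\delta$. Writing $\omega:=\omega(u,\xi)$, we obtain for all such $q$ and all sufficiently small $\delta$ that
$$h(q)-h(u')\ge-\omega\|q-u'\|-(4\omega+\tau)\delta\ge-(\omega+a\tau)\|q-u'\|.$$
Thus $\omega(u',\xi')\le\omega+2a\tau$, and therefore
$$J(u',\xi')\le J(u,\xi)+\|\xi'\|-\|\xi\|+\frac\tau{24}<\mu+\frac\tau8+\|\xi'\|-\|\xi\|.\tag{5.5}$$
It follows that $J(u',\xi')<\mu+2a\tau$, so $(u',\xi')$ is good.

If $\zeta_1<1/2$, then $\langle e,\nabla\psi(\zeta)\rangle=(\zeta_1-1)/\psi(\zeta)\le-1/6$, and hence
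$$\|\xi'\|-\|\xi\|\le\frac{\|\xi'\|^2-\|\xi\|^2}{2\|\xi\|}\le-\frac\tau6+\frac{a^2\tau^2}{2\sigma}\le-\frac\tau8.$$
By (5.5), this contradicts the definition of $\mu$. Thus $\zeta_1\ge1/2$. For $t:=\delta\zeta_1/\|\xi\|\le4\delta/\sigma$, we get from (5.4) that
$$\Big\|\frac{u-u'}t-\xi\Big\|=\frac{\|\xi\|\|\zeta_\perp\|}{\zeta_1}\le\frac{6(\sigma+1)}a=\frac\varepsilon4.$$
This gives (5.3) and proves the claim.

We now iterate. Given $U_{k-1}$, the claim provides $(u_k',\xi_k')$, $u_k$ and $t_k<1/k$. Let $U_k$ be an open ball centered at $u_k'$, of radius at most $t_k/k$, whose closure lies in $U_{k-1}$. These balls shrink to a point $\bar u\in U_0$, and $\|u_k'-\bar u\|\le t_k/k$. By (5.2) and (5.3), along a subsequence we have
$$\xi_k'\to\bar\xi,\qquad(u_k-\bar u)/t_k\to v,\qquad\|v-\bar\xi\|\le\varepsilon/2,\qquad\|\bar\xi\|\le\sigma+\varepsilon/2.$$
By (5.2) and lower semicontinuity,
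$$f(q)\ge f(\bar u)+\langle\bar\xi,q-\bar u\rangle-\tfrac\varepsilon2\|q-\bar u\|\quad\text{for all }q\in U_0.$$
Taking $q=u_0$ shows that $\bar u\in\operatorname{dom}f$. Thus $v\in T(\bar u,\operatorname{dom}f)$, $\|v\|\le\sigma+\varepsilon$, and (5.1) holds. □

**Theorem 5.2.** *Assume* (A), *and let $\mathscr C$ be an $L$-Lipschitz domain around $\bar x$, with $n$ and $L$ arbitrary. Then the following statements are equivalent:*

(i) *$F$ has the Aubin property relative to $\mathscr X$ around $\bar z$;*

(ii) $\tilde D^*_{\mathscr X}F(\bar z)(0)=\{0\}$.

*In this case,*
$$\|D^*_{\mathscr X}F(\bar z)\|\le\|\tilde D^*_{\mathscr X}F(\bar z)\|\le\operatorname{lip}_{\mathscr X}F(\bar z)\le\sqrt{1+L^2}\,\|D^*_{\mathscr X}F(\bar z)\|.$$

*Proof.* In view of Remark 2.2 (i) and Propositions 2.6 and 2.8, it suffices to show that $\tilde D^*_{\mathscr X}F(z_0)(0)\ne\{0\}$ at every stranded point $z_0$ near $\bar z$. We may assume that $\mathscr C$ is the epigraph of an $L$-Lipschitz function $g$. Write $z_0=(s_0,g(s_0),y_0)$ with $s_0\in\mathbb R^{n-1}$.

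For small $\lambda\in(0,1)$, put
$$W:=\{(s,\lambda y)\mid\|s-s_0\|<\lambda,\ \|y-y_0\|<\lambda\},\qquad A:=\{(s,\lambda y)\in W\mid(s,g(s),y)\in G\}.$$
Then $A$ is closed in $W$, and the corresponding points of $G$ are stranded. Let $f(s,\lambda y):=-g(s)$ on $A$ and $f:=\infty$ on $W\setminus A$. This function is lower semicontinuous, and it is $L$-Lipschitz on $A$.

Let $u_0:=(s_0,\lambda y_0)$. Any minimizer of $f+(L+1)\sqrt{\delta^2+\|\cdot-u_0\|^2}$ on a fixed ball in $W$ around $u_0$ lies within $(L+1)\delta$ of $u_0$. For small $\delta>0$ it is an interior minimizer, so the number $\sigma$ of Lemma 5.1 is at most $L+1$.

Apply that lemma with $\varepsilon=\lambda$. We obtain $z=(s,g(s),y)\in G$ and $v=(v_1,v_2)\in T((s,\lambda y),A)$ with $\|v\|\le L+2$ such that
$$\langle v_1,\tilde s-s\rangle+g(\tilde s)-g(s)+\langle\lambda v_2,\tilde y-y\rangle\le\lambda\|(\tilde s-s,\lambda(\tilde y-y))\|\tag{5.6}$$
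for all $(\tilde s,g(\tilde s),\tilde y)\in G$ near $z$. Since $z$ is stranded and $\lambda<1$, it follows that
$$(v_1,1,\lambda v_2)\in\hat N_\lambda(z,G).$$

Take $(s_k,\lambda y_k)\in A$ and $t_k\to0^+$ with $(s_k-s,\lambda(y_k-y))/t_k\to v$. As $y_k\in\mathscr D$, we have $\lambda v_2\in T(y,\mathscr D)$. Moreover, (5.6) gives
$$\limsup_{k\to\infty}\frac{g(s_k)-g(s)}{t_k}\le\lambda\|v\|-\|v\|^2<1.$$
So $(s_k,g(s)+t_k)\in\mathscr C$ for large $k$, and $(v_1,1)\in T((s,g(s)),\mathscr C)$.

As $\lambda\to0^+$, we have $z\to z_0$ and $\lambda v_2\to0$, while $v_1$ stays bounded. Any cluster point of $(v_1,1)$ is a nonzero element of $\tilde D^*_{\mathscr X}F(z_0)(0)$. □

**Remark 5.3.** Every solid cone contains a rotated copy of some $K_L$. Thus Theorem 5.2 applies to the multifunction of Theorem 4.1, which therefore satisfies
$$D^*_{\mathscr C\times\mathbb R}F(0,0)(0)=\{0\}\ne\tilde D^*_{\mathscr C\times\mathbb R}F(0,0)(0).$$
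In [13, Example 4.3], the two coderivatives differ because the radial cone is trivial. Here they differ although every radial cone of $\mathscr C$ contains $K$.

## 6. Metric regularity and the stability of single-valued mappings

Following [13], $F$ is *metrically regular relative to* $\mathscr X$ around $\bar z$ if there is $\kappa>0$ such that
$$d(x,F^{-1}(y)\cap\mathscr C)\le\kappa\,d(y,F(x)\cap\mathscr D)\quad\text{for all }(x,y)\in\mathscr X\text{ near }\bar z.$$
For this property, the roles of $\mathscr C$ and $\mathscr D$ are exchanged.

**Corollary 6.1.** *Let $G$ be locally closed around $\bar z\in G$, let $\mathscr C$ be closed and convex, and let $\mathscr D\subset F(\mathscr C)$ be closed and an $L$-Lipschitz domain around $\bar y$. Consider the statements:*

(i) *$F$ is metrically regular relative to $\mathscr X$ around $\bar z$;*

(ii) $\ker\tilde D^*_{\mathscr X}F(\bar z)=\{0\}$;

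(iii) $\ker D^*_{\mathscr X}F(\bar z)=\{0\}$.

*Then* (i) ⇔ (ii) ⇒ (iii). *All three are equivalent if $m\le2$ or $L\le1$. For every $m\ge3$ and $L>1$, there is an example with $\mathscr C=\mathbb R$ and $\mathscr D=\operatorname{rge}F$ in which* (iii) *holds and* (i) *fails.*

*Proof.* By [13, Theorem 3.3], under the assumption $\mathscr D\subset F(\mathscr C)$, statement (i) is equivalent to the Aubin property of $F^{-1}$ relative to $\mathscr D\times\mathscr C$ around $(\bar y,\bar x)$. Both cones of Definition 2.1 are symmetric in the two variables. It remains to apply Theorems 3.2 and 5.2 to $F^{-1}$ and to invert the multifunction of Theorem 4.1. □

For a function $f$ that is finite at $\bar x$, the singular subdifferential relative to $\mathscr C$ [13, Definition 5.1] is
$$\partial^\infty_{\mathscr C\times\mathbb R}f(\bar x)=D^*_{\mathscr C\times\mathbb R}\mathscr Ef(\bar x,f(\bar x))(0),\quad\text{where }\mathscr Ef(x):=\{r\in\mathbb R\mid r\ge f(x)\}.$$

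**Corollary 6.2.** *Let $K$ be admissible, let the closed set $\mathscr C$ be a $K$-set around $\bar x\in\mathscr C$, and let $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be lower semicontinuous and finite at $\bar x$. Then $f$ is locally Lipschitz continuous relative to $\mathscr C$ around $\bar x$ if and only if $\partial^\infty_{\mathscr C\times\mathbb R}f(\bar x)=\{0\}$. If $K$ is not admissible, this equivalence fails for some such $\mathscr C$ and $f$.*

*Proof.* Local Lipschitz continuity of $f$ relative to $\mathscr C$ clearly implies the Aubin property of $\mathscr Ef$ relative to $\mathscr C\times\mathbb R$. Conversely, this Aubin property gives $f(x)\le f(\bar x)+\kappa\|x-\bar x\|$ for $x\in\mathscr C$ near $\bar x$. So $f$ is continuous at $\bar x$ relative to $\mathscr C$, and the Aubin inclusion then yields the Lipschitz estimate. The equivalence now follows from Theorem 3.2.

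If $K$ is not admissible, take $\Omega$ and $\mathscr C$ from Theorem 4.1, and let $f:=0$ on $\Omega$ and $f:=1$ elsewhere. The epigraph of $f$ coincides with $\Omega\times\mathbb R_+$ near $(0,0)$. Hence $\partial^\infty_{\mathscr C\times\mathbb R}f(0)=\{0\}$, although $f$ is discontinuous at $0$ relative to $\mathscr C$. □

## 7. Conclusion

For multifunctions with locally closed graphs and a convex restriction on their values, we determined the solid cones $K$ for which the radial criterion holds on all closed sets with $\mathscr C+K\subset\mathscr C$. On Lipschitz domains, it needs no restriction in the plane and has the sharp threshold $L=1$ in higher dimensions. The contingent criterion holds on all Lipschitz domains, and the radial one can always be restored there by adapting the scalar product to the domain. The classification concerns whole classes of sets: for a cone that is not admissible, the radial criterion still holds on particular $K$-sets, such as the convex ones.
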